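\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amsthm,amssymb,bbm,natbib,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\CD}{\mathrm{CD}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\tm}{t_{\mathrm{mix}}}
\newcommand{\one}{\mathbbm 1}
\newcommand{\ls}{\lesssim}
\newcommand{\gs}{\gtrsim}

\title{Decoy Designs: Optimal Experimentation Under\\ Non-stationary Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

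\begin{document}
\maketitle

\begin{abstract}
We consider estimating the {\em average treatment effect} (ATE) for $N$ individuals over $T$ rounds, when carryover is Markovian with mixing time $\tm$ and the interference graph changes over time. The mean squared error (MSE) bound of \citet{JFKY} for this problem is exponential in the maximum cluster degree. We give a design and an estimator whose MSE is at most linear in that degree on every graph sequence, and smaller by a further logarithmic factor when contacts turn over. This gain yields the optimal rate. For arbitrarily changing graphs with neighborhoods of size at most $d$, the minimax MSE is of exact order
\[
\frac{d^2\,\tm^2\log^2 N}{NT\,\log(d\,\tm\log N)},
\]
provided $d\,\tm\le N^{1/4}$ and $T$ is at least one time block and at most polynomial in $N$. Under no design does the truncated Horvitz-Thompson estimator with the usual radius attain this rate. The main new ingredient is to inject artificial spillovers, called {\em decoys}, and to use them to cancel the real ones.
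\end{abstract}

\section{Introduction}
To learn what would happen if everyone were treated, an experimenter tries to create individuals whose surroundings look fully treated, and others whose surroundings look fully untreated. With carryover, these surroundings must be maintained for many rounds. A changing network makes this harder, because every new contact is a new chance for the two groups to collide.

\citet{JFKY} formalized this problem. They randomize over clusters within time blocks of length $\ell=2\tm\log NT$ and use a Horvitz-Thompson (HT) estimator truncated at radius $\ell$. Their main result (Theorem 4.8 there) is
\begin{equation}\label{eq:old}
\MSE=O\left(\frac{\tm\log NT}{NT}\cdot 2^{4\CD_{\max}}\cdot\overline{\CD}\right),
\end{equation}
where $\CD_{\max}\ge\overline{\CD}\ge1$ are the maximum and average {\em cluster degree}. Whatever the clustering, the cluster degree counts everyone an individual meets during a block. So \eqref{eq:old} is {\bf vacuous} even if each individual has a single neighbor, as long as that neighbor is new in every round.

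We ask what a changing graph really costs when the design and the estimator can both be chosen.

\subsection{Our Contributions}
\begin{enumerate}
\item {\bf A General MSE Bound.} We introduce the {\em decoy design}, which in each round looks only at the current graph. For every graph sequence, it replaces the factor $2^{4\CD_{\max}}\cdot\overline{\CD}$ in \eqref{eq:old} by
\[
D_0+\frac{D}{\log(eD^2/\Gamma)}\ \le\ 6\,\CD_{\max}
\]
(Theorem~\ref{thm:main}). Here $D_0$ and $D$ count an individual's contacts over one mixing time and over two time blocks, and $\Gamma\le D^2$ counts three-way contacts.
\item {\bf The Minimax Rate.} Suppose neighborhoods have size at most $d$ and the graph is refreshed $L$ times per block. We prove a lower bound of order $\frac{\ell}{NT}\cdot\frac{d^2L}{\log(dL)}$ for all designs and estimators. The decoy design matches it {\bf up to a constant} whenever $L\gs\log d$ (Theorem~\ref{thm:minimax}). This covers arbitrarily changing graphs and, for bounded $d$, every speed of change.
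\item {\bf A Separation from HT Estimators.} On a sequence of matchings, the HT estimator of radius $\ell$ has MSE $\gs\ell^2/(NT)$ under {\bf every} design (Proposition~\ref{prop:HT}). Our estimator has MSE $\ls\ell^2/(NT\log\ell)$.
\end{enumerate}

\subsection{Related Work}
\noindent{\bf Network Interference.}
For a single period, cluster randomization was analyzed by \citet{UKBK} and \citet{UY}. The conflict graph design of \citet{KPDH} has variance proportional to the top eigenvalue of the two-hop graph. \citet{KHS} and \citet{KA} develop minimax theories, with lower bounds driven by the sets of potential outcomes that can be observed together. Our treated group is a union of sparsely sampled neighborhoods, as in the conflict graph design and the lit-ball design of \citet{KA}. That idea accounts for the step from exponential to linear dependence on the degree. What is new here is the step below linear and the matching lower bound. By Proposition~\ref{prop:HT}, applying those designs and their HT estimators to truncated exposures cannot achieve this step.

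\medskip\noindent{\bf Spatio-temporal Interference.}
Switchback experiments were studied under finite carryover by \citet{BSZ} and under rapid mixing by \citet{HW22}. \citet{JKY} added a static graph, and \citet{JFKY}, the closest work to ours, let it vary. More recently, \citet{COSTA} optimize assignment covariances under a linear working model, and \citet{Du} gives doubly robust estimators of peer effects on evolving graphs.

\medskip\noindent{\bf Cancelling Noise by Adding Noise.}
Decoys are inspired by simulation-extrapolation \citep{CS} and by probabilistic error cancellation in quantum computing \citep{TBG}, where inserted errors and signed weights invert a known noise channel. Signed weights also appear in \citet{CEY}, for outcomes that are low-degree polynomials in the treatments. We assume no such structure.

\section{Formulation}
We work in the model of \citet{JFKY}.
\begin{itemize}
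\item {\bf Assignments.} An assignment is a matrix $W\in\{0,1\}^{N\times T}$. A {\em design} draws it using coins that are independent of the system.
\item {\bf Interference Graphs.} Round $t$ has a deterministic undirected graph $G_t$ on $[N]$. The neighborhood $\N_t(i)$ consists of $i$ and its neighbors in $G_t$.
\item {\bf States.} Individual $i$ has an unobserved state $S_{it}$. It moves by an unknown kernel $P_{it}^w$, which depends on the assignment $w$ only through $w_{\N_t(i),t}$. The initial laws are fixed. Given the assignment, different individuals' chains are independent (as in Assumption 3 of \citealt{JKY}).
\item {\bf Outcomes.} We observe $Y_{it}=\mu_{it}(S_{it},W_{\N_t(i),t})+\varepsilon_{it}$, where $\mu_{it}$ is an unknown function with values in $[0,1]$. The errors are independent of each other and of everything else, with mean $0$ and variance at most $\sigma^2$.
\end{itemize}

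\begin{assumption}[Rapid Mixing]\label{as:mix}
With $\rho=e^{-1/\tm}$, all kernels and all state distributions $f,f'$ satisfy $\TV(fP^w_{it},f'P^w_{it})\le\rho\,\TV(f,f')$.\footnote{This is the form stated by \citet{JKY} and used in the proofs of \citet{JFKY}.}
\end{assumption}

\begin{definition}[Average Treatment Effect]
Let $y_{it}(w)$ be the mean of $Y_{it}$ under the fixed assignment $w$. The ATE is $\Delta=\frac1{NT}\sum_{i,t}\big(y_{it}(\mathbf 1)-y_{it}(\mathbf 0)\big)$.
\end{definition}

Throughout, $NT\ge2$, logarithms are natural, and
\[
b=\lceil\tm\rceil,\qquad \ell=\lceil2\tm\log NT\rceil .
\]
We assume $\ell\le T$. Note that $b\le\ell$, $\rho^b\le1/e$ and $\rho^\ell\le(NT)^{-2}$. Unless stated otherwise, $\ls$ hides only absolute constants.

\section{Preliminaries}
We first describe the procedure, and then the graph parameters that govern its error.

\subsection{Design and Estimator}
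Split $[T]$ into consecutive time blocks $\T_1,\dots,\T_K$ of length $\ell$, the last possibly shorter, and put $\T_0=\emptyset$.

\begin{definition}[Cells and Footprints]
A {\em cell} is a pair $v=(i,k)\in[N]\times[K]$. Its outcome is $Y_v=\sum_{t\in\T_k}Y_{it}$, and its {\em footprint} is
\[
F_v=\{(j,t):\ t\in\T_{k-1}\cup\T_k,\ j\in\N_t(i)\}.
\]
We write $u\sim v$ if $F_u\cap F_v\neq\emptyset$. In particular $v\sim v$.
\end{definition}
There are $n=NK$ cells, and $n\ell\le2NT$.

\begin{definition}[Decoy Design]
Given $p\in(0,1)$ and $q\in(0,1]$, draw independent coins $A_u\sim{\rm Ber}(p)$, $Q_v\sim{\rm Ber}(q)$ and $B_{uv}\sim{\rm Ber}(p)$ for all cells $u,v$. Call $u$ a {\em seed} if $A_u=1$, call $v$ a {\em probe} if $Q_v=1$, and call $u$ a {\em decoy for $v$} if $B_{uv}=1$. A point $x=(j,t)$ is {\em private} to a probe $v$ if $v$ is the only probe whose footprint contains $x$. Set $W_x=1$ if
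\begin{enumerate}
\item[(i)] $x\in F_u$ for some seed $u$, or
\item[(ii)] $x$ is private to a probe $v$, and $x\in F_u$ for some decoy $u$ for $v$.
\end{enumerate}
Otherwise set $W_x=0$.
\end{definition}
The assignment in round $t$ depends only on the coins and on $G_t$.

\paragraph{Intuition.}
Seeds are fully treated, so they measure arm $1$. Probes should measure arm $0$, but seeds spill over onto them. The HT remedy is to keep only untouched probes. However, probes with the same contacts are touched or spared {\bf together}, and this forces $p$ to be small. A decoy reproduces, for one probe only, the spillover that a seed would have caused. The probe cannot tell the two apart, so we can subtract the effect of the decoy in place of that of the seed. The resulting weights depend mostly on coins that are {\bf not shared} between probes.

\begin{definition}[Decoy Estimator]
Let $v$ be a probe. A cell $u\sim v$ is {\em imitable} for $v$ if all points of $F_u\cap F_v$ are private to $v$. This property depends on the coins only through $Q$. Let $\phi(0)=(1-p)^{-2}$ and $\phi(1)=-(1-p)^{-1}$, and define
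\[
\omega_v=\prod_{\substack{u\sim v\\ \text{imitable}}}\phi(B_{uv})\prod_{\substack{u\sim v\\ \text{not imitable}}}\frac{(1-A_u)(1-B_{uv})}{(1-p)^2}.
\]
Put $\omega_v=0$ if $v$ is not a probe. The estimator is
\[
\widehat\Delta=\frac1{NT}\sum_v c_vY_v,\qquad\text{where}\quad c_v=\frac{A_v}p-\frac{Q_v\omega_v}q .
\]
\end{definition}

For $v=(i,k)$, define the truncated mean outcome
\[
f_v(w)=\sum_{t\in\T_k}y_{it}(w\cdot\one_{F_v})\in[0,\ell],
\]
where $w\cdot\one_{F_v}$ equals $w$ on $F_v$ and $0$ elsewhere. The next result controls the bias. It is proved in Appendix~\ref{app:bias}.

\begin{proposition}[Decoys Cancel Spillovers Exactly]\label{prop:bias}
For every cell $v=(i,k)$:
\begin{enumerate}
\item[(a)] $\big|\sum_{t\in\T_k}y_{it}(w)-f_v(w)\big|\le\ell\rho^\ell$ for all $w$;
\item[(b)] $\E[\omega_vf_v(W)\mid Q]=f_v(\mathbf 0)$ on the event $Q_v=1$.
\end{enumerate}
\end{proposition}

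\subsection{Interaction Profiles and Cluster Degree}
Say that $i$ {\em interacts} with $i'$ in round $t$ if $\N_t(i)\cap\N_t(i')\ne\emptyset$. Say that it interacts with the ordered pair $(i',i'')$ if $\N_t(i)\cap\N_t(i')\cap\N_t(i'')\neq\emptyset$. The individuals need not be distinct.

\begin{definition}[Interaction Profile]
Numbers $1\le D_0\le D\le\Gamma\le D^2$ form a {\em profile} of the graph sequence if every individual interacts with
\begin{itemize}
\item at most $D_0$ individuals during any $b$ consecutive rounds, and
\item at most $D$ individuals and at most $\Gamma$ ordered pairs during any $2\ell$ or fewer consecutive rounds.
\end{itemize}
\end{definition}
The exact maxima always form a profile. Overlapping cells have block indices that differ by at most one, so for every cell $v$,
\begin{equation}\label{eq:count}
\#\{u:u\sim v\}\le3D,\qquad \#\{(u,u'):F_v\cap F_u\cap F_{u'}\neq\emptyset\}\le9\Gamma .
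\end{equation}

\paragraph{Comparison with Cluster Degree.}
A {\em vertical design} of \citet{JFKY} partitions $[N]$ in each time block. The cluster degree of $i$ in a block counts the $i'$ (including $i$) such that some part meets a neighborhood of $i$ and a neighborhood of $i'$ during that block. This includes everyone with whom $i$ interacts in the block. Since $2\ell$ consecutive rounds meet at most three blocks, the exact maxima satisfy
\begin{equation}\label{eq:CD}
D_0\le D\le3\,\CD_{\max}\qquad\text{for {\bf every} choice of partitions.}
\end{equation}

\subsection{Illustration: Periodically Refreshed Graphs}\label{sec:ill}
For $d\ge2$, let $\mathcal G(d,m)$ be the set of graph sequences with $|\N_t(i)|\le d$ that are constant on each {\em period} $\{1,\dots,m\}$, $\{m+1,\dots,2m\}$, and so on. The case $m=1$ allows arbitrary changes, and $m\ge T$ is the static case. Put $L=\lceil\ell/m\rceil$.

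In one period, an individual interacts with at most $d^2$ individuals and $d^3$ pairs. Any $2\ell$ consecutive rounds meet at most $3L$ periods, and any $b$ consecutive rounds meet at most $2\lceil b/m\rceil$. So one profile serves the whole class:
\begin{equation}\label{eq:profile}
D_0=2d^2\lceil b/m\rceil,\qquad D=3d^2L,\qquad\Gamma=3d^3L .
\end{equation}
As the graph changes faster, $D$ grows, but so does $D^2/\Gamma=3dL$.

\section{Main Result: An Optimal MSE Bound}
Fix a profile and set
\begin{equation}\label{eq:par}
\Lambda=\frac{D^2}\Gamma,\quad\lambda=\log(e\Lambda),\quad\Phi=D_0+\frac D\lambda,\quad p=\frac1{100\,\Phi},\quad q=\frac1{\sqrt\Gamma}=\frac{\sqrt\Lambda}D .
\end{equation}
Then $pD_0\le1/100$, $pD\le\lambda/100$ and $(1-p)^{-1}\le e^{3p/2}$. By \eqref{eq:count}, we have $|\omega_v|\le\Omega:=(1-p)^{-6D}\le e^{9pD}$. Consequently,
\begin{equation}\label{eq:Omega}
\Omega^2\le2\Lambda^{1/5},\qquad\frac{\Omega^2}q\le2D\Lambda^{-3/10}\ls\Phi,\qquad\E[c_v^2]\le\frac2p+\frac{2\Omega^2}q\ls\Phi .
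\end{equation}
We first bound the influence of one seed on one probe, and then derive the MSE bound from it.

\subsection{The Influence of a Seed}
For a probe $v$, let $g_v=\E[\omega_vf_v(W)\mid Q,A]$. Let $\partial_ug_v$ be the change in $g_v$ when $A_u$ is switched from $0$ to $1$. Clearly $\partial_ug_v=0$ unless $u\sim v$, and $|\partial_ug_v|\le2\Omega\ell$ always. For most pairs, much more is true.

\begin{definition}[Regular Pairs]
A probe $v$ is {\em crowded} if more than $1/p$ cells $u\sim v$ are not imitable for $v$. For a probe $v$ and a cell $u\sim v$, the pair $(u,v)$ is {\em regular} if $u$ is imitable for $v$ and $v$ is not crowded.
\end{definition}

\begin{proposition}[A Seed Matters Only Shortly After an Interaction]\label{prop:infl}
If $(u,v)$ is regular and $v=(i,k)$, then for every value of $A$,
\[
|\partial_ug_v|\ \ls\ \psi_{uv}:=\sum_{t\in\T_k}\sum_{j\ge1}e^{-j/2}\,\one\big(F_u\cap F_v\text{ has a point in the rounds }(t-jb,t]\big).
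\]
\end{proposition}
The proof is in Appendix~\ref{app:infl}. The inner sum decays exponentially in the time since the two footprints last met, much like the covariance bound of \citet{JFKY} based on the last interaction time. The difference is that no inverse exposure probability, and no factor $\Omega$, appears.

\subsection{Main Result}
\begin{theorem}[Bounding the MSE Using the Profile]\label{thm:main}
Suppose Assumption~\ref{as:mix} holds and the graph sequence has profile $(D_0,D,\Gamma)$. Under the decoy design with the parameters \eqref{eq:par},
\[
\E\big[(\widehat\Delta-\Delta)^2\big]\ \ls\ \frac{\ell+\sigma^2}{NT}\left(D_0+\frac D{\log(eD^2/\Gamma)}\right).
\]
\end{theorem}

\begin{proof}
{\bf Step 1: Noise and truncation.}
Write $Y_v=f_v(W)+e_v+\xi_v$, where $\xi_v=Y_v-\E[Y_v\mid W]$. By Proposition~\ref{prop:bias}(a), $|e_v|\le\ell\rho^\ell$. Given the coins, individuals are independent, so Lemma~\ref{lem:mix}(b) and \eqref{eq:Omega} give
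\[
\E\Big[\Big(\sum_vc_v\xi_v\Big)^2\Big]\ls(b+\sigma^2)\,NT\,\Phi .
\]
By Minkowski's inequality, $\E[(\sum_vc_ve_v)^2]\ls(n\ell\rho^\ell)^2\Phi\ls\Phi$. After division by $(NT)^2$, both terms are within the claimed bound.

The footprint of a seed is fully treated. Hence $\sum_vc_vf_v(W)=Z_1-Z_0$, where
\[
Z_1=\sum_v\frac{A_v}pf_v(\mathbf 1),\qquad Z_0=\sum_v\frac{Q_v}q\,\omega_vf_v(W).
\]
Proposition~\ref{prop:bias} gives $|\E[Z_1-Z_0]-NT\Delta|\le2n\ell\rho^\ell\ls1$. Also $\Var(Z_1)\le n\ell^2/p\ls n\ell^2\Phi$. Since $n\ell^2\le2\ell NT$, it remains to prove that $\Var(Z_0)\ls n\ell^2\Phi$.

\medskip\noindent{\bf Step 2: Probes and decoys.}
Let $G=\E[Z_0\mid Q,A]=\sum_{v:Q_v=1}g_v/q$. By the law of total variance,
\[
\Var(Z_0)=\Var\big(\E[Z_0\mid Q]\big)+\E\big[\Var(Z_0\mid Q,A)\big]+\E\big[\Var(G\mid Q)\big].
\]
By Proposition~\ref{prop:bias}(b), $\E[Z_0\mid Q]=\sum_vQ_vf_v(\mathbf 0)/q$. So the first term is at most $n\ell^2/q$.

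No point in the footprint of a probe $v$ is private to another probe. Therefore, given $Q$ and $A$, the variable $\omega_vf_v(W)$ depends only on $(B_{uv})_u$, and these variables are independent across probes. So the second term is at most $n\ell^2\Omega^2/q$. By \eqref{eq:Omega}, the first two terms are $\ls n\ell^2\Phi$.

\medskip\noindent{\bf Step 3: Seeds.}
The Efron-Stein inequality \citep{ES,Steele} states that any function $G$ of independent ${\rm Ber}(p)$ variables satisfies $\Var(G)\le p(1-p)\sum_u\E[(\partial_uG)^2]$. We apply it conditionally on $Q$. Let $U_u$ be the number of probes $v\sim u$ for which $(u,v)$ is not regular. By Proposition~\ref{prop:infl},
\begin{equation}\label{eq:ES}
\E\big[\Var(G\mid Q)\big]\ls\sum_u\left(p\,\E\Big[\Big(\sum_v\frac{Q_v}q\psi_{uv}\Big)^2\Big]+\frac{p\,\Omega^2\ell^2}{q^2}\,\E[U_u^2]\right).
\end{equation}
We fix $u=(i',k')$ and show that both terms in the bracket are $\ls\ell^2\Phi$.

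{\em Regular pairs.} We have $\psi_{uv}\le2\ell$. In $\sum_v\psi_{uv}$, only rounds $t$ in the blocks $k'-1,k',k'+1$ contribute, and $t$ determines the block of $v$. For given $t$ and $j$, at most $jD_0$ individuals interact with $i'$ during $(t-jb,t]$. Hence
\[
\sum_v\psi_{uv}\le3\ell D_0\sum_{j\ge1}je^{-j/2}\ls\ell D_0 .
\]
As the $\psi_{uv}$ are deterministic, the first term is at most
\[
p\Big(\sum_v\psi_{uv}\Big)^2+\frac pq\sum_v\psi_{uv}^2\ \ls\ pD_0\,\ell^2\Big(D_0+\frac1q\Big)\ \ls\ \ell^2\Phi .
\]

{\em Other pairs.} If $u\sim v$ is not imitable for the probe $v$, then some probe $v'\ne v$ has $F_u\cap F_v\cap F_{v'}\neq\emptyset$. By \eqref{eq:count}, the expected number of such probes $v$ is at most $9\Gamma q^2=9$.

For the same reason, given $Q_v=1$, the expected number of cells that overlap $v$ and are not imitable for it is at most $9\Gamma q$. By Markov's inequality, $v$ is a crowded probe with probability at most $9\Gamma q^2p=9p$. Therefore
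\[
\E[U_u]\le9+27pD\ls\lambda .
\]
Moreover, $U_u$ is at most the number of probes $v\sim u$. This number is binomial with mean at most $3Dq=3\sqrt\Lambda$, so $\E[U_u^3]\ls\Lambda^{3/2}$. By Cauchy-Schwarz,
\[
\E[U_u^2]\le\big(\E[U_u]\,\E[U_u^3]\big)^{1/2}\ls\lambda^{1/2}\Lambda^{3/4}.
\]
The second term in \eqref{eq:ES} is thus at most a constant times
\[
\frac\lambda D\cdot\Lambda^{1/5}\ell^2\cdot\frac{D^2}\Lambda\cdot\lambda^{1/2}\Lambda^{3/4}=\ell^2D\,\lambda^{3/2}\Lambda^{-1/20}\ls\frac{\ell^2D}\lambda\le\ell^2\Phi .
\]
Summing over the $n$ cells $u$ completes the proof.
\end{proof}

Using the exact maxima as the profile and applying \eqref{eq:CD}, we improve on \eqref{eq:old} for all graph sequences and all clusterings.

\begin{corollary}[No Exponential Factor]
Let $\CD_{\max}$ be the maximum cluster degree of any vertical design with block length $\ell$. The decoy design achieves
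\[
\MSE\ls\frac{\ell+\sigma^2}{NT}\cdot\CD_{\max}.
\]
\end{corollary}

If the graphs are random and independent of the coins, both statements apply to the ATE conditional on the graphs.

\subsection{The Minimax Rate}
Let $\sigma=1$, and define
\[
\MSE^\star(d,m)=\max_{(G_t)\in\mathcal G(d,m)}\ \inf_{\text{design},\ \widetilde\Delta}\ \sup_{\text{instance}}\ \E\big[(\widetilde\Delta-\Delta)^2\big].
\]
The supremum is over all instances of the model satisfying Assumption~\ref{as:mix}. The infimum is over all designs and estimators. These may use the entire graph sequence, and we even allow the design to adapt to past outcomes.

\begin{theorem}[The Price of a Changing Graph]\label{thm:minimax}
Fix $\gamma\ge1$. Suppose that $d\ge2$, $\tm\ge1$, $d\,\tm\le N^{1/4}$, $\ell\le T\le N^\gamma$, and $N$ exceeds an absolute constant. Then, with $L=\lceil\ell/m\rceil$ and constants depending only on $\gamma$,
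\[
\frac{d^2\ell}{NT}\cdot\frac L{\log(dL)}\ \ls\ \MSE^\star(d,m)\ \ls\ \frac{d^2\ell}{NT}\left(1+\frac L{\log(dL)}\right).
\]
The two sides have the same order if $L\gs\log d$, and in particular if $m\le\tm$ or $d$ is bounded. For arbitrarily changing graphs,
\[
\MSE^\star(d,1)\asymp\frac{d^2\,\tm^2\log^2N}{NT\,\log(d\,\tm\log N)} .
\]
\end{theorem}
\begin{proof}
The profile \eqref{eq:profile} gives $\Phi\ls d^2\big(1+b/m+L/\log(dL)\big)$. Since $dL\le NT$, we have $b\le2\tm\le\ell/\log(dL)$, and so $b/m\le L/\log(dL)$. Theorem~\ref{thm:main} now yields the upper bound. The lower bound is proved in Appendix~\ref{app:lower}. If $m\le\tm$, then $L\ge\log NT\ge\log d$. If $m=1$, then $L=\ell\asymp\tm\log N$.
\end{proof}

A better design alone would not have given this rate. Call $i$ {\em $a$-pure} on a set of rounds if $W_{\N_t(i),t}\equiv a$ in each of these rounds. An {\em exposure estimator of radius $r$} has the form
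\[
\frac1{NT}\sum_{i,t}(\alpha_{it1}-\alpha_{it0})Y_{it},
\]
where the weights depend only on the coins and the graphs, and $\alpha_{ita}=0$ unless $i$ is $a$-pure on $[t-r,t]\cap[T]$. This class contains the truncated HT and H\'ajek estimators. It also contains the modified HT estimator of \citet{KPDH} applied to truncated exposures.

\begin{proposition}[Exposure Estimators Are Suboptimal]\label{prop:HT}
Let $2\le r\le\min\{N,T\}$. There is a sequence in $\mathcal G(2,1)$ on which every design and exposure estimator of radius $r$ have worst-case $\MSE\gs r^2/(NT)$.
\end{proposition}
\begin{proof}
Let $s=\lfloor r/2\rfloor$. Form $\lfloor N/2s\rfloor$ disjoint teams, each with a left and a right half indexed by $\mathbb Z_s$. In round $t$, match left member $j$ with right member $j+t$. Cut time into segments of length $s$. Within a full segment, every left member meets every right member of its team.

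For each team and each full segment except the first, draw independent fair bits $\theta,\theta'$. During this segment, give left members the outcome $\theta\,\one(W_{\N_t(i),t}\equiv1)$ and right members the outcome $\theta'\,\one(W_{\N_t(i),t}\equiv0)$. All other outcomes are $0$. There is a single state and no noise.

Let $\alpha$ be the sum of $\alpha_{it1}$ over the left half and the segment, and let $\alpha'$ be the sum of $\alpha_{it0}$ over the right half and the segment. Each window $[t-r,t]$ contains the previous segment, where a $1$-pure left member and a $0$-pure right member cannot coexist. So $\alpha=0$ or $\alpha'=0$.

This team and segment contribute $\big(\theta(\alpha-s^2)-\theta'(\alpha'-s^2)\big)/NT$ to the error. Given the coins, the contributions are independent, and each has variance at least $s^4/(2NT)^2$. There are at least $\frac N{4s}\cdot\frac T{3s}$ of them. Hence the MSE averaged over the bits is at least $s^2/(48NT)$.
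\end{proof}

\begin{remark}[Scope]
The decoy design needs a profile in advance, and it needs to see $G_t$ before assigning round $t$. Our constants are not optimized. The profile uses maximum degrees, so on very irregular graphs a bound based on averages, such as Theorem 4.4 of \citet{JFKY} with large exposure probabilities, can be smaller. Theorem~\ref{thm:minimax} leaves a gap of at most order $\log d$ for nearly static graphs of large degree, and it does not cover $T$ superpolynomial in $N$.
\end{remark}

\appendix
\section{Bias Analysis}\label{app:bias}
We begin with two standard consequences of rapid mixing (compare \citealt{HW22,JKY}).

\begin{lemma}[Forgetting]\label{lem:mix}
(a) If $w,w'$ agree on $\N_s(i)\times\{s\}$ for all $s\in[t-r,t]\cap[T]$, then $|y_{it}(w)-y_{it}(w')|\le\rho^r$.

(b) Under any fixed assignment, $\Var(\sum_ta_tY_{it})\le(b+\sigma^2)\sum_ta_t^2$ for all real $a_t$.
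\end{lemma}
\begin{proof}
(a) If $t-r\le1$, the two means are equal. Otherwise, the same $r$ kernels are applied from round $t-r$ on, so the two laws of $S_{it}$ are within $\rho^r$ in total variation. The same $[0,1]$-valued function is then applied to both.

(b) Abbreviate $\mu_t=Y_{it}-\varepsilon_{it}$. For $t\le t'$, the variable $\E[\mu_{t'}\mid S_{it}]$ takes values in an interval of length $\rho^{t'-t}$. So $|{\rm Cov}(\mu_t,\mu_{t'})|\le\rho^{t'-t}/4$. The absolute row sums of this covariance matrix, and hence its eigenvalues, are at most
\[
\frac{1+\rho}{4(1-\rho)}\le\frac{1+2\tm}4\le b .
\]
The errors add at most $\sigma^2\sum_ta_t^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Part (a) follows from Lemma~\ref{lem:mix}(a) with $r=\ell$.

For (b), fix $Q$ with $Q_v=1$. Split the cells $u\sim v$ into the imitable set $\mathcal I$ and the rest $\mathcal J$. For $u\in\mathcal I$, put $C_u=\max\{A_u,B_{uv}\}$. Let $w(C)$ be the indicator of the set
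\[
\bigcup_{u\in\mathcal I:\ C_u=1}(F_u\cap F_v).
\]
If $\omega_v\neq0$, then $A_u=B_{uv}=0$ for all $u\in\mathcal J$. In that case $W\cdot\one_{F_v}=w(C)$, because each $u\in\mathcal I$ treats exactly the points $F_u\cap F_v$ of $F_v$, whether it is a seed or a decoy for $v$. Therefore
\begin{equation}\label{eq:factor}
\omega_vf_v(W)=\prod_{u\in\mathcal J}\frac{(1-A_u)(1-B_{uv})}{(1-p)^2}\cdot f_v(w(C))\prod_{u\in\mathcal I}\phi(B_{uv}).
\end{equation}
The pairs $(A_u,B_{uv})$ are independent across $u$, and the product over $\mathcal J$ has mean $1$. For $u\in\mathcal I$,
\begin{align*}
\E[\phi(B_{uv})\one(C_u=0)]&=(1-p)^2\phi(0)=1,\\
\E[\phi(B_{uv})\one(C_u=1)]&=p\,\phi(1)+p(1-p)\,\phi(0)=0 .
\end{align*}
When we sum over the values of $C$, only $C=0$ contributes, and it contributes $f_v(\mathbf 0)$.
\end{proof}

\section{Proof of the Influence Bound (Proposition~\ref{prop:infl})}\label{app:infl}
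We keep the notation of \eqref{eq:factor} and write $\E_B$ for the expectation over decoys. Then
\[
g_v=H\cdot\sum_{t\in\T_k}\E_B\Big[y_{it}(w(C))\prod_{u'\in\mathcal I}\phi(B_{u'v})\Big],\qquad H=\prod_{u'\in\mathcal J}\frac{1-A_{u'}}{1-p}.
\]
Since $u\in\mathcal I$, the factor $H$ does not involve $A_u$. Since $v$ is not crowded, $0\le H\le(1-p)^{-1/p}\le e^{3/2}$.

We now split each outcome according to how far back it looks. Fix $t\in\T_k$. Let $w^{(j)}$ equal $w(C)$ in the rounds $(t-jb,t]$ and $0$ elsewhere, so that $w^{(0)}=\mathbf 0$. As $y_{it}$ ignores rounds after $t$, we have the finite expansion
\[
y_{it}(w(C))=y_{it}(\mathbf 0)+\sum_{j\ge1}\zeta_{tj},\qquad\zeta_{tj}=y_{it}(w^{(j)})-y_{it}(w^{(j-1)}).
\]
For $j\ge2$, Lemma~\ref{lem:mix}(a) gives $|\zeta_{tj}|\le\rho^{(j-1)b-1}\le e^{2-j}$. The bound $|\zeta_{tj}|\le e^{2-j}$ is trivial for $j=1$.

Let $\mathcal I_{tj}$ consist of the $u'\in\mathcal I$ such that $F_{u'}\cap F_v$ has a point in the rounds $(t-jb,t]$. Then $|\mathcal I_{tj}|\le3jD_0$, and $\zeta_{tj}$ depends only on the $C_{u'}$ with $u'\in\mathcal I_{tj}$. Furthermore,
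\[
\E[\phi(B_{u'v})]=1,\qquad\E|\phi(B_{u'v})|=\frac{1+p}{1-p}\le e^{3p}.
\]
So the factors outside $\mathcal I_{tj}$ {\bf integrate to one}, and
\[
\Big|\E_B\Big[\zeta_{tj}\prod_{u'\in\mathcal I}\phi(B_{u'v})\Big]\Big|=\Big|\E_B\Big[\zeta_{tj}\prod_{u'\in\mathcal I_{tj}}\phi(B_{u'v})\Big]\Big|\le e^{2-j}\,e^{9pjD_0}\le e^{2-j/2}.
\]
This expectation depends on $A_u$ only if $u\in\mathcal I_{tj}$, and the term $y_{it}(\mathbf 0)$ does not depend on $A_u$ at all. Hence
\[
|\partial_ug_v|\le e^{3/2}\sum_{t\in\T_k}\sum_{j\ge1}2e^{2-j/2}\,\one(u\in\mathcal I_{tj})=2e^{7/2}\,\psi_{uv}.\eqno\square
\]

\section{Proof of the Lower Bound (Theorem~\ref{thm:minimax})}\label{app:lower}
Let $R=\lfloor\tm\log N/40\rfloor$ and $L'=\lceil R/m\rceil$. For large $N$, the hypotheses give $1\le R\le T/2$, $R\asymp\ell$ and $L\ls L'\le L$. They also give
\begin{equation}\label{eq:small}
(dR)^3\le N^{3/4}\log^3N,\qquad\rho^{-8R}\le N^{1/5}.
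\end{equation}
Call the first $n_0=\lfloor N/2\rfloor$ individuals {\em active}. A graph sequence has {\em bottleneck} $h$ if, for every assignment and every $R$ consecutive rounds, there is an arm $a$ such that at most $h$ active individuals are $a$-pure on those rounds. We first construct a sequence with a small bottleneck, and then show that a bottleneck forces a large error.

\subsection{Graphs with a Small Bottleneck}
We adapt the first-moment argument that excludes large holes in random bipartite graphs (see, e.g., \citealt{ASSW}).

\begin{lemma}[One Arm Is Always Scarce]\label{lem:graph}
Some sequence in $\mathcal G(d,m)$ has bottleneck $h\asymp N\log(dL')/(d^2L')$.
\end{lemma}
\begin{proof}
Put $g=\max\{2,d-1\}$ and $M=(d-1)L'$. Then $gM\asymp d^2L'$, $\log(gM)\asymp\log(dL')$ and $g\le2M$. If $M$ is below any fixed absolute constant, then $h=n_0$ works for every sequence. So assume that $M$ is large, and set
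\[
h=\left\lceil\frac{32\,n_0\log(gM)}{gM}\right\rceil,\qquad x=\frac{hg}{n_0}.
\]
By \eqref{eq:small}, for large $N$ and $M$ we have
\[
\frac{32\log(gM)}M\le x\le\frac{64\log(gM)}M\le2^{-8},\qquad hx\ge\frac{n_0}{gM^2}\ge8 .
\]

Order the active individuals uniformly at random, and cut the order into groups of size $g$, with fewer than $g$ positions left over. Fix disjoint sets $X,X'$ of size $h$. We bound the probability that no group meets both.

Place the members of $X$ one at a time. Call a placement {\em wasted} if it is in a leftover position or in a group that already meets $X$. Given the past, this has probability at most $h(g-1)/(n_0-h)\le x$. So the probability of at least $h/4$ wasted placements is at most $2^hx^{h/4}\le2^{-h}$. Otherwise, $X$ meets at least $3h/4$ groups, and these contain at least $3hg/4-h\ge hg/4$ free positions. The set $X'$ avoids all of them with probability at most $(1-x/4)^h$. The total probability is thus at most
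\[
2^{-h}+e^{-hx/4}\le2e^{-hx/4}\le e^{-hx/8}.
\]

Now take $M$ independent groupings. The probability that no group in any of them meets both $X$ and $X'$ is at most $e^{-Mhx/8}\le(gM)^{-4h}$. There are at most $(en_0/h)^{2h}\le(gM)^{2h}$ pairs $(X,X')$. So we can fix $M$ groupings in which every such pair meets a common group.

Split the groupings into $L'$ batches of $d-1$, and turn each batch into a graph. If $d=2$, the batch is a matching, and we use its edges. If $d\ge3$, join the members of each group in the batch to an inactive individual reserved for that group. This uses at most $(d-1)n_0/g=n_0$ inactive individuals. In both cases, neighborhoods have size at most $d$, and any two members of a group interact.

Cycle through these $L'$ graphs, one per period. Any $R$ consecutive rounds see all of them. A $1$-pure and a $0$-pure individual cannot interact, so there cannot be $h$ active individuals of each kind.
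\end{proof}

\subsection{From a Bottleneck to the MSE}
In a single period, scarcity of pure individuals bounds the risk directly \citep{KHS,KA}. Here we need purity over $R$ rounds, although rapid mixing limits its effect to $\rho^R$. We use a hidden chain that rewards long runs of one arm, in the spirit of \citet{HW23}, and we conceal its weak signal behind random baselines.

\begin{lemma}[A Bottleneck Forces Error]\label{lem:risk}
Suppose the graph sequence has bottleneck $h\ge R^2\rho^{-8R}$. Then every design, adaptive or not, and every estimator have worst-case $\MSE\gs R/(Th)$.
\end{lemma}
\begin{proof}
{\bf The chains.}
Cut time into $K'=\lfloor T/2R\rfloor\ge T/(4R)$ epochs. Each consists of $R$ {\em exposure} rounds followed by $R$ {\em readout} rounds. The state space is $\{0,1,\bot\}$, and the initial state is $\bot$. Each transition is a {\em reset} to $\bot$ with probability $1-\rho$. Otherwise it follows these rules.
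\begin{itemize}
\item In the first round of an epoch, move to $a$ if $w_{\N_t(i),t}\equiv a$, and to $\bot$ if the neighborhood is mixed.
\item In the other exposure rounds, stay at $a\in\{0,1\}$ if $w_{\N_t(i),t}\equiv a$. In all other cases move to $\bot$.
\item In all remaining rounds, keep the current state.
\end{itemize}
The resets guarantee Assumption~\ref{as:mix}. In round $j\in(R,2R]$ of an epoch, the state is $a$ exactly when $i$ was $a$-pure on the exposure rounds and none of the epoch's first $j-1$ transitions was a reset.

\medskip\noindent{\bf The prior.}
Let $\delta=1/(50\sqrt h)$. Independently draw uniform signs $\theta_{ka}$ for each epoch $k$ and arm $a$, and baselines $\beta_{ik}$ with density
\[
\nu(z)=4\cos^2\big(2\pi(z-\tfrac12)\big),\qquad z\in[\tfrac14,\tfrac34].
\]
For active $i$, in round $j\in(R,2R]$ of epoch $k$, set
\[
\mu_{it}(\bot)=\beta_{ik},\qquad\mu_{it}(a)=\beta_{ik}+\theta_{ka}\,\delta\rho^{-(j-1)}.
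\]
All other outcome functions are $0$, and the errors are standard normal. Since $\delta\rho^{-2R}\le1/50$, the outcome functions take values in $[0,1]$. The ATE is
\begin{equation}\label{eq:ate}
\Delta=\frac{n_0R\,\delta}{NT}\sum_{k=1}^{K'}(\theta_{k1}-\theta_{k0}).
\end{equation}

\noindent{\bf One sign is hard to learn.}
The sign $\theta=\theta_{ka}$ affects only the readout outcomes of active individuals who were $a$-pure on the exposure rounds of epoch $k$. Given $\theta$, each of them yields an independent copy of
\[
\beta\mathbf 1+\theta V+\varepsilon\in\mathbb R^R,\qquad V_j=\delta\rho^{-(j-1)}\,\one(\text{no reset in the first $j-1$ transitions}).
\]
Let $P_\theta$ be the law of $h'\le h$ such copies. Let $\bar P_\theta$ be the same law with $V$ replaced by its mean $\delta\mathbf 1$. We claim that $\TV(P_+,P_-)\le1/2$.

First we compare $P_\theta$ with $\bar P_\theta$. We have
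\[
\|V-\delta\mathbf 1\|^2\le\eta:=R\delta^2\rho^{-4R}\le\frac1{2500\sqrt h}.
\]
Let $V'$ be an independent copy of $V$. Integrating the squared Gaussian likelihood ratio shows that the $\chi^2$-divergence of the law of $\theta V+\varepsilon$ from that of $\theta\delta\mathbf 1+\varepsilon$ equals
\[
\E\exp\langle V-\delta\mathbf 1,V'-\delta\mathbf 1\rangle-1\le\eta^2 .
\]
The inequality holds because the inner product has mean $0$, and $e^z\le1+z+z^2$ for $|z|\le1$. For $h'$ copies, the divergence is at most $e^{h\eta^2}-1\le10^{-6}$. Adding the baselines cannot increase it. Thus $\TV(P_\theta,\bar P_\theta)\le10^{-3}$.

Next we compare $\bar P_+$ with $\bar P_-$. Both arise by passing the scalars $\beta\pm\delta$ through the same channel. The function $\sqrt\nu$ is Lipschitz on $\mathbb R$, and $\int((\sqrt\nu)')^2=4\pi^2$. Hence
\[
\int\big(\sqrt{\nu(z-\delta)}-\sqrt{\nu(z+\delta)}\big)^2dz\le16\pi^2\delta^2 .
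\]
This squared Hellinger distance is subadditive over products and dominates $\TV^2$. So $\TV(\bar P_+,\bar P_-)\le4\pi\delta\sqrt h<0.26$, and the claim follows from the triangle inequality.

Writing $P_\pm$ also for the densities, the expected posterior variance of $\theta$ given the copies is
\begin{equation}\label{eq:post}
\int\frac{2P_+P_-}{P_++P_-}\ \ge\ \int\min\{P_+,P_-\}\ \ge\ \frac12 .
\end{equation}

\noindent{\bf Summing over epochs.}
Even for an adaptive design, the assignment probabilities given the observed past do not involve the unknown parameters. After integrating out baselines and states, the likelihood of the signs is therefore a product over $(k,a)$. Each factor involves only the copies described above. So the signs are independent under the posterior.

Condition on everything observed up to the end of the exposure rounds of epoch $k$. This history is independent of that epoch's signs, baselines and resets. It determines who is pure, and hence it determines an arm $a$ with at most $h$ pure active individuals. Assignments during the readout rounds have no effect. So \eqref{eq:post} gives
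\[
\E\big[\Var(\theta_{k0}\mid\text{data})+\Var(\theta_{k1}\mid\text{data})\big]\ge\tfrac12 .
\]
By \eqref{eq:ate}, the MSE of any estimator, averaged over the prior, is at least
\[
\E\big[\Var(\Delta\mid\text{data})\big]\ge\Big(\frac{n_0R\,\delta}{NT}\Big)^2\cdot\frac{K'}2\gs\frac R{Th}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
Take the sequence from Lemma~\ref{lem:graph}. Its bottleneck satisfies $h\gs N/(d^2R)$. By \eqref{eq:small},
\[
\frac{R^2\rho^{-8R}}h\ls N^{-1/20}\log^3N,
\]
so Lemma~\ref{lem:risk} applies for large $N$. We conclude that
\[
\MSE^\star(d,m)\gs\frac R{NT}\cdot\frac{d^2L'}{\log(dL')}\gs\frac{d^2\ell}{NT}\cdot\frac L{\log(dL)}.\qedhere
\]
\end{proof}

\end{document}
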